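# The limits of lifting for wedge cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** Wedge cuts are facets of the one-row corner relaxation with a single integer non-basic variable. Fukasawa, Poirrier and Xavier extend them to further integer variables by the trivial lifting. We determine how much this step can be improved. First, we find all the columns whose trivial coefficient can be lowered, and give minimal liftings that lower it in constant time per column, after preprocessing the wedge. Then we show that, if the integer column has denominator $D\ge2$ and the right-hand side is uniformly random, the expected number of wedge cuts with a minimal trivial lifting is exactly $2-2/D$. Next, we construct rows with two opposite integer columns, and objectives, for which all trivially lifted cuts together close at most a fraction $30/D$ of the integrality gap, while a single relifted cut closes all of it. The order $1/D$ is best possible for such rows. For prime $D$, almost all of them attain it up to logarithmic factors, for a suitable objective. Finally, we show that no lifting function approximates the best coefficients in general, and that the smallest sum of lifted coefficients is NP-hard to approximate.

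**Keywords** Integer programming · Cutting planes · Lifting · Corner polyhedra

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Many general-purpose cutting planes are built in two stages. An inequality is first derived for a few variables, typically as an intersection cut [1], and is then lifted to the remaining integer variables. The usual tool for the second stage is the trivial lifting, which goes back to Gomory and Johnson [11]. Fukasawa, Poirrier and Xavier [9] carried out this program for the one-row set

$$P(\mu)=\Big\{(x,s,z)\in\mathbb Z\times\mathbb R^3_+\times\mathbb Z^n_+ :\ x=\phi+\rho s_1+s_2-s_3+\sum_{i=1}^n\mu_iz_i,\ \ s_1\in\mathbb Z\Big\},$$

where $\phi\notin\mathbb Z$ and $\rho\in\mathbb Q$. Let $P$ denote the case $n=0$. A *wedge cut* is a facet-defining inequality $\alpha^Ts\ge1$ of $\operatorname{conv}(P)$ with $\alpha>0$. There is at most one other nontrivial facet. It has $\alpha_1=0$ and $\alpha_2,\alpha_3>0$, and it is absent if $\phi+k\rho\in\mathbb Z$ for some $k\in\mathbb Z_+$ [9, Propositions 3 and 4].

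A vector $\gamma$ is a *valid lifting* of a wedge cut if

$$\alpha^Ts+\gamma^Tz\ge1 \tag{1}$$

holds on $P(\mu)$. A function $\pi:\mathbb R\to\mathbb R$ is a *lifting function* if $\gamma_i=\pi(\mu_i)$ is a valid lifting for every $n$ and $\mu$. It is *minimal* if no other lifting function lies below it. Writing $\equiv$ for congruence modulo 1, the *trivial lifting* of [9, Sect. 5] is

$$\bar\pi(\mu)=\min\big\{\alpha_1k+\max\{\alpha_2t,-\alpha_3t\}\ :\ k\in\mathbb Z_+,\ t\in\mathbb R,\ k\rho+t\equiv\mu\big\}. \tag{2}$$

The cut generator of [9] lets each integer column play the role of $\rho$, enumerates the nontrivial facets of $\operatorname{conv}(P)$, and lifts them by (2). Its first stage is exact. In this paper we ask how much is lost in the second stage, and how much of the loss can be recovered.

There is substantial earlier work on related questions. Dey and Wolsey [8] studied for which maximal lattice-free sets in the plane the trivial lifting is minimal, and Fukasawa et al. [10] evaluate it in constant time for those sets. Conforti et al. [7] proposed the wedge model for $P$ and identified cases of unique lifting. Basu et al. [3] described the region on which all minimal liftings agree with the continuous coefficient, and Basu et al. [4] developed a theory for the non-unique case. Our argument that certain coefficients cannot be improved follows this line of work. Basu and Sankaranarayanan [6] gave lattice-free sets with minimal liftings that are arbitrarily better than the trivial one. That comparison concerns the liftings of one set, whereas ours is between one cut and the entire output of the generator. It has the optimal order in the denominator, and an unbounded loss remains after all split cuts are added. That the split closure alone can be arbitrarily weak is known [2,5].

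In Sect. 2, we attach a positive integer $\kappa$ to each wedge cut. In Sect. 3, we prove that the trivial coefficient can be lowered on exactly $\kappa-1$ open intervals modulo 1, and construct minimal lifting functions that do so (Theorem 7). In Sect. 4, we count the wedge cuts with $\kappa=1$. For every rational $\rho\notin\mathbb Z$ there are fewer than two on average over $\phi$, and the mixed-integer rounding (MIR) cut is one of them (Theorem 9). Section 5 gives the bounds on the gap closed for rows with columns $\rho$ and $-\rho$ (Theorem 11). Section 6 shows that neither lifting functions nor, unless $\mathrm P=\mathrm{NP}$, polynomial-time algorithms can always come close to the best lifting (Theorem 14).

## 2 A normal form for wedge cuts

In this section, we describe a wedge cut by a lattice basis and two further parameters. We say that $(k,t)\in\mathbb Z\times\mathbb R$ *represents* $\mu$ if $k\rho+t\equiv\mu$. The representatives of $0$ form a lattice $\Lambda$ of determinant one, with basis $(1,-\rho),(0,1)$. The representatives of $-\phi$ form a translate $X$ of $\Lambda$. Given $\alpha>0$, let

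$$h(t)=\max\{\alpha_2t,-\alpha_3t\},\qquad w(k,t)=\alpha_1k+h(t).$$

Taking $k=s_1$ and $t=s_2-s_3$, we see that $\alpha^Ts\ge1$ is valid for $P$ if and only if $w\ge1$ at all points of $X$ with $k\ge0$. Those at which $w=1$ are called *tight*.

The *reflection* of the model negates $x,\phi,\rho,\mu$ and exchanges $s_2$ and $s_3$. It only renames variables.

**Definition 1** A *frame* of $\rho$ is a tuple $(q,r,\delta,\eta)$ of positive numbers such that $e=(q,-\delta)$ and $g=(r,\eta)$ form a basis of $\Lambda$. A *normal form* of $\alpha^Ts\ge1$ consists of a frame, an integer $1\le\kappa\le\min\{q,r\}$ and a number $0\le\beta<\min\{\delta,\eta\}$ such that, with $\sigma=\eta-\beta$, the following points are tight:

$$c=(q-\kappa,-\sigma),\qquad b=c+g=(q+r-\kappa,\beta),\qquad a=b-e=(r-\kappa,\beta+\delta).$$

In every frame, $q$ and $r$ are coprime integers and $q\eta+r\delta=1$.

**Proposition 2** *Every wedge cut has a normal form, possibly after reflection.*

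*Proof* There are finitely many tight points, since $\alpha>0$. The facet has dimension two, so there are at least three of them, including one with $t>0$ and one with $t<0$. After reflection, at least two have $t\ge0$.

Among the tight points with $t\ge0$, let $b$ and $a$ have the largest and second largest first entry. Write $b-a=e=(q,-\delta)$. Then $q,\delta>0$ and $\alpha_1q=\alpha_2\delta$. The second entry $\beta$ of $b$ is less than $\delta$, as otherwise $b+e$ would contradict the choice of $b$.

Among the tight points with $t<0$, let $c=(q-\kappa,-\sigma)$ have the largest first entry. This defines $\kappa\le q$ and $\sigma>0$. Since $h(\delta-\sigma)<\alpha_2\delta+\alpha_3\sigma$, we have $w(c-e)<w(c)=1$. Hence the first entry $-\kappa$ of $c-e$ is negative. Write $b-c=g=(r,\eta)$. Then $\eta=\beta+\sigma$, and $r\ge\kappa$ because $r-\kappa$ is the first entry of $a$.

The triangle $abc$ is nondegenerate and satisfies $w\le1$. Equality holds only on $[a,b]$, at $c$, and, if $\beta=0$, on $[c,b]$. By validity and the choice of its vertices, it contains no other point of $X$. Therefore $e,g$ is a basis of $\Lambda$. □

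The equations $w(a)=w(b)=w(c)=1$ give

$$A:=\alpha_2\delta=\alpha_1q,\qquad B:=\alpha_3\sigma=\alpha_1r+\alpha_2\beta,\qquad A+B=1+\alpha_1\kappa. \tag{3}$$

With $\omega=\beta/\delta\in[0,1)$, they also give $1/\alpha_1=q+r-\kappa+q\omega$. Thus they determine a unique $\alpha$, which is positive, and

$$\kappa\le q\le 1/\alpha_1<2q+r,\qquad A\le1,\qquad B\le1. \tag{4}$$

For a point $(k,t)$ and a proposed coefficient $\gamma$, define the *coordinates* of $(k,t,\gamma)$ by

$$u=\frac{\gamma-\alpha_1k+\alpha_3t}{(\alpha_2+\alpha_3)\delta},\qquad v=\frac{\gamma-\alpha_1k-\alpha_2t}{(\alpha_2+\alpha_3)\sigma}.$$

They are linear in $(k,t,\gamma)$ and strictly increasing in $\gamma$. They are characterized by

$$t=\delta u-\sigma v,\qquad \gamma=\alpha_1k+Au+Bv. \tag{5}$$

The following facts are immediate from the definition and (3).

- **(C1)** We have $\gamma\ge w(k,t)$ if and only if $u,v\ge0$, with equality if and only if $\min\{u,v\}=0$.
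- **(C2)** For fixed $\gamma$, adding $e$ to $(k,t)$ adds $(-1,0)$ to $(u,v)$, and adding $g$ adds $(\omega,-1)$.
- **(C3)** The point $p=c-e=(-\kappa,\delta-\sigma)$ lies in $X$, and $(p,1)$ has coordinates $(1,1)$.

The next lemma is our tool for proving validity. It does not assume that $\alpha^Ts\ge1$ is valid.

**Lemma 3** *Let $(-j_i,t_i)$ represent $\mu_i$, and suppose that $(-j_i,t_i,\gamma_i)$ has coordinates $u_i,v_i\ge0$, for $i=1,\dots,n$. If $(x,s,z)\in P(\mu)$ violates (1), then there are integers $M,N\ge0$ with*

$$j^Tz\ge\kappa+Nq+Mr,\qquad u^Tz<N+1,\qquad v^Tz<M+1.$$

*Proof* The point $y=(s_1,s_2-s_3)+\sum_iz_i(-j_i,t_i)$ lies in $X$, so $y=p-Ne-Mg$ for some integers $M,N$. Comparing first entries gives the first inequality.

Let $\zeta<1$ be the left-hand side of (1). By linearity, $(y,\zeta)$ has coordinates $(s_2/\delta+u^Tz,\ s_3/\sigma+v^Tz)$. By (C2) and (C3), $(y,1)$ has coordinates $(1+N-M\omega,\ 1+M)$. Hence $0\le v^Tz<1+M$, so $M\ge0$. Then $0\le u^Tz<1+N-M\omega\le1+N$, so $N\ge0$. □

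For counting purposes, we need a converse to Proposition 2.

**Proposition 4** (i) *Every frame, together with any $\kappa$ and $\beta$ in the ranges of Definition 1, is a normal form of a unique wedge cut for $\phi\equiv-(q+r-\kappa)\rho-\beta$.*

(ii) *If $\phi\notin\mathbb Z+\rho\mathbb Z$, then each wedge cut has exactly one normal form, counting the model and its reflection together.*

*Proof* (i) For this $\phi$ we have $a,b,c\in X$. Let $\alpha>0$ solve $w(a)=w(b)=w(c)=1$. By Lemma 3 with $n=0$, the inequality is valid. It is tight at three affinely independent points, so it defines a facet.

(ii) No point of $X$ has $t=0$, so $\omega>0$ in any normal form. Let $p-Ne-Mg$ be tight with $t<0$. By (C1) and (5), its coordinates for $\gamma=1$ satisfy $1+N-M\omega=0$ and $1+M>0$. So $M\ge0$ and $N\ge-1$. Its first entry $-\kappa-Nq-Mr$ is nonnegative, which forces $N=-1$ and then $M=0$. Thus $c$ is the only tight point with $t<0$, and the reflected cut has no normal form.

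The tight points with $t>0$ lie on the line through $a$ and $b$. Since $e$ is primitive and $\beta<\delta$, they have the form $b-me$ with $m\in\mathbb Z_+$. Hence $a$ and $b$ are also determined by the cut. □

## 3 Improving the trivial lifting

Throughout this section, we fix a wedge cut in normal form. We start by choosing one representative for each column. For $k\in K=\{1-\kappa,\dots,q-\kappa\}$, let

$$n_k=\Big\lfloor\frac{q+r-\kappa-k}{q}\Big\rfloor,\qquad \ell_k=\beta+n_k\delta,$$

and let $\mathcal R=\{(k,t):k\in K,\ -\sigma\le t<\ell_k\}$. The tiling below is of the kind familiar from the three-distance theorem [13]. We count rounding as an arithmetic operation.

**Lemma 5** *Every $\mu\in\mathbb R$ has exactly one representative in $\mathcal R$. Given the normal form, it can be found with a constant number of arithmetic operations.*

*Proof* For $k\in K$, the integer $k'=k-r+n_kq$ lies in $K$, and $(k,\ell_k)=(k',-\sigma)+g-n_ke$. So the arc $k\rho+[-\sigma,\ell_k)$ of $\mathbb R/\mathbb Z$ ends where the arc of $k'$ begins. Since $\gcd(q,r)=1$, the map $k\mapsto k'$ is a single cycle. Moreover, $\sum_kn_k=\sum_{i=r}^{r+q-1}\lfloor i/q\rfloor=r$. The arcs therefore form a closed chain of total length $q\eta+r\delta=1$, and they partition $\mathbb R/\mathbb Z$.

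At the representative $(k,t)=(0,\mu)+Ne+Mg$, we have $\delta k+qt=q\mu+M$ and $\eta k-rt=-r\mu+N$.

If $q\le r$, then on $\mathcal R$ the form $\delta k+qt$ lies between $\delta(1-\kappa)-q\sigma$ and $q\beta+\delta(q+r-\kappa)$. This interval has length less than $1+q\delta<2$, which leaves at most two values of $M$. For each, exactly one $N$ gives $k\in K$.

If $r<q$, then $n_k\le1$, and on $\mathcal R$ the form $\eta k-rt$ lies between $\eta(1-\kappa)-r(\beta+\delta)$ and $\eta(q-\kappa)+r\sigma$. This interval has length less than $1+r\eta<2$, which leaves at most two values of $N$. Since $g>0$ and $\ell_k$ is nonincreasing, it suffices to test, for each $N$, the smallest $M$ that gives $k\ge1-\kappa$ and $t\ge-\sigma$. □

For $k<0$ we have $\ell_k\ge\delta$, so $\mathcal R$ contains

$$\mathcal G=\{(-j,t):\ j=1,\dots,\kappa-1,\ \ -\sigma<t<\delta\}.$$

We call $\mu$ *loose* if it has a representative in $\mathcal G$. Modulo 1, the loose columns form $\kappa-1$ disjoint open intervals, each of length $\sigma+\delta$.

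**Lemma 6** *Let $(k,t)$ represent $\mu$.*

(i) *If $k<0$, then the coordinates of $(k,t,\bar\pi(\mu))$ satisfy $\max\{u,v\}\ge1$.*

(ii) *Suppose that $k>-\kappa$ and that $(k,t,\gamma)$ has coordinates $u,v\ge0$ with $\max\{u,v\}\ge1$. Then $\mu$ has a representative $(k',t')$ with $k'\ge0$ and $w(k',t')\le\gamma$. In particular, $\bar\pi(\mu)\le\gamma$.*

(iii) *If $(k,t)\in\mathcal R$, then $\bar\pi(-\phi-\mu)\le1-w(k,t)$, and every valid lifting gives a column $\mu$ a coefficient of at least $w(k,t)$.*

*Proof* (i) Let $(k,t)+Ne+Mg$ attain the minimum in (2). By (C1) and (C2), $v-M\ge0$ and $u-N+M\omega\ge0$. If $u,v<1$, this gives $M\le0$ and then $N\le0$. So $k+Nq+Mr<0$, which (2) does not allow.

(ii) Add $e$ if $u\ge1$, and add $g$ otherwise. The coordinates stay nonnegative, and the first entry becomes positive because $q,r\ge\kappa$.

(iii) Let $y=c$ if $t\le0$, and $y=b-n_ke$ if $t>0$. Then $y\in X$ and $w(y)=1$. The first entry of $y$ is at least $k$, and $t$ lies between $0$ and the second entry of $y$. So $y-(k,t)$ represents $-\phi-\mu$, has a nonnegative first entry, and has $w$-value $1-w(k,t)$. Together with one unit of the column $\mu$, it gives a feasible point, which proves the last claim. □

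We now define the improved liftings. Fix $\lambda\in[0,1]$, and let $(k,t)\in\mathcal R$ represent $\mu$. Let $\pi_\lambda(\mu)$ be the least $\gamma$ for which the coordinates of $(k,t,\gamma)$ are nonnegative and satisfy

$$\max\{u,v\}\ge1\qquad\text{or}\qquad\lambda u+(1-\lambda)v\ge-k/\kappa. \tag{6}$$

Geometrically, the second condition closes the wedge $\{w\le1\}$ with a third side through $p$. This is suggested by the triangles with several lattice points on one side, whose trivial lifting Dey and Wolsey [8] proved minimal. We give a direct proof, using the symmetry argument of Gomory and Johnson [11].

**Theorem 7** (i) *If $\mu$ is not loose, then $\pi_\lambda(\mu)=\bar\pi(\mu)$, and no valid lifting gives the column $\mu$ a smaller coefficient.*

(ii) *If $\mu$ is loose, then $\min\{\pi_0(\mu),\pi_1(\mu)\}<\bar\pi(\mu)$.*

(iii) *For every $\lambda\in[0,1]$, $\pi_\lambda$ is a minimal lifting function and $\pi_\lambda\le\bar\pi$. Given the normal form, both functions can be evaluated with a constant number of arithmetic operations.*

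*In particular, the trivial lifting is minimal if and only if $\kappa=1$.*

*Proof* Let $(k,t)\in\mathcal R$ represent $\mu$.

(i) Here $k\ge0$, or $t\ge\delta$, or $t=-\sigma$. Take $\gamma=w(k,t)$. By (5), $u\ge1$ in the second case and $v\ge1$ in the third. Thus (6) holds and $\pi_\lambda(\mu)=w(k,t)$. Also $\bar\pi(\mu)\le w(k,t)$, by (2) or Lemma 6(ii). Lemma 6(iii) gives the matching lower bound.

(ii) Write $k=-j$. As $\gamma$ grows, $(u,v)$ moves along the line $\delta u-\sigma v=t$. Since $-\sigma<t<\delta$, this line passes through the interior of $[0,1]^2$. It enters the square at $\gamma=w(k,t)$, and by Lemma 6(i) and (ii) it leaves at $\gamma=\bar\pi(\mu)$. In particular $\pi_\lambda(\mu)\le\bar\pi(\mu)$. Shortly before the exit, $u$ or $v$ exceeds $j/\kappa$, so (6) already holds for $\lambda=1$ or $\lambda=0$.

(iii) We have shown that $\pi_\lambda\le\bar\pi$, and that both equal $w(k,t)$ unless $\mu$ is loose. For loose $\mu$, solving for $\gamma$ gives

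$$\begin{aligned}\bar\pi(\mu)&=\min\{B+\alpha_2(t+\sigma),\ A+\alpha_3(\delta-t)\}-\alpha_1j,\\ \pi_\lambda(\mu)&=\min\Big\{\bar\pi(\mu),\ \max\Big\{h(t),\ \frac{(A\sigma+B\delta)j/\kappa+((1-\lambda)A-\lambda B)t}{\lambda\sigma+(1-\lambda)\delta}\Big\}-\alpha_1j\Big\}.\end{aligned} \tag{7}$$

The operation count follows from Lemma 5.

Next we prove validity. Let $\gamma_i=\pi_\lambda(\mu_i)$. By (6) and Lemma 6(ii), each $\mu_i$ has a representative $(-j_i,t_i)$ with $u_i,v_i\ge0$ and $j_i\le\kappa(\lambda u_i+(1-\lambda)v_i)$. If (1) were violated, Lemma 3 would give

$$\kappa+Nq+Mr\le j^Tz<\kappa\big(1+\lambda N+(1-\lambda)M\big)$$

with $M,N\ge0$. This contradicts $\kappa\le\min\{q,r\}$.

It remains to prove minimality. Every lifting function satisfies $\pi(\mu)+\pi(-\phi-\mu)\ge1$, so it suffices to show that

$$\pi_\lambda(\mu)+\pi_\lambda(-\phi-\mu)\le1. \tag{8}$$

If $\mu$ is not loose, this follows from Lemma 6(iii) and $\pi_\lambda\le\bar\pi$. Otherwise, let $\gamma=\pi_\lambda(\mu)$, and let $(u,v)\in[0,1]^2$ be the coordinates of $(-j,t,\gamma)$. Since $\gamma$ is least, either $\min\{u,v\}=0$ or $\lambda u+(1-\lambda)v\le j/\kappa$. The point $p-(-j,t)=(j-\kappa,\delta-\sigma-t)$ lies in $\mathcal G$ and represents $-\phi-\mu$. With the coefficient $1-\gamma$, its coordinates are $(1-u,1-v)$, by (C3). These are nonnegative and satisfy (6), which proves (8). □

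## 4 Counting the wedges with a minimal trivial lifting

In this section, we show that $\kappa=1$ is rare. Let $\rho$ have denominator $D\ge2$ in lowest terms. Adding an integer to $\rho$ does not change $\Lambda$ or $X$, so we assume $0<\rho<1$. The frames are then the states of the subtractive Euclidean algorithm. This fact is classical, and we include the short proof.

**Lemma 8** *The frames of $\rho$ form a single sequence. It starts at $(1,1,\rho,1-\rho)$, proceeds by*

$$(q,r,\delta,\eta)\mapsto\begin{cases}(q+r,\ r,\ \delta-\eta,\ \eta)&\text{if }\delta>\eta,\\ (q,\ q+r,\ \delta,\ \eta-\delta)&\text{if }\delta<\eta,\end{cases}$$

*and ends with $\delta=\eta=1/D$ and $q+r=D$. The frames of $-\rho$ are the tuples $(r,q,\eta,\delta)$.*

*Proof* The first tuple is a frame, and each step replaces $e$ or $g$ by $e+g$, so it produces a frame. Conversely, a frame with $q>r$ is the successor of the frame with basis $e-g,\ g$, and similarly if $r>q$. Going backwards, we reach $q=r$. Then $q=r=1$ by coprimality, and $\delta+\eta=1$ forces $\delta=\rho$. The steps preserve $\gcd(D\delta,D\eta)=1$, which gives the last frame. Finally, the lattice of $-\rho$ is the image of $\Lambda$ under $t\mapsto-t$. □

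**Theorem 9** *Let $\rho$ have denominator $D\ge2$, and let $\phi$ be uniform on $(0,1)$. The expected number of wedge cuts whose trivial lifting is minimal is exactly $2-2/D$. The expected number of all wedge cuts is $2\sum\min\{q,r\}\min\{\delta,\eta\}$, where the sum is over the frames of $\rho$.*

*Proof* We may ignore the finitely many $\phi\in\frac1D\mathbb Z$. By Propositions 2 and 4, we can then count normal forms of the model and of its reflection instead of cuts. Fix a frame and $\kappa$. As $\beta$ varies, $\phi$ sweeps an arc of length $\min\{\delta,\eta\}$. By Lemma 8, the reflection contributes the same amount. Summing over frames and over $\kappa$ gives the second claim.

By Theorem 7, the first expectation is the contribution of $\kappa=1$, namely $2\sum\min\{\delta,\eta\}$. Each step of Lemma 8 lowers $\delta+\eta$ by $\min\{\delta,\eta\}$, and $\delta+\eta$ falls from $1$ to $2/D$. The last frame adds $1/D$. Hence the sum is $1-1/D$. □

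The MIR cut is always one of the wedge cuts [9, Sect. 3]. Its trivial lifting is the Gomory mixed-integer function, since that function is minimal and is the term $k=0$ of (2). So on average, fewer than one of the other wedge cuts is lifted minimally.

In contrast, the total number of wedge cuts can be logarithmic in $D$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and take $\rho=F_{\nu-1}/F_\nu$ with $\nu\ge5$. The two steps of Lemma 8 alternate, and the frames have

$$\{q,r\}=\{F_{i+1},F_{i+2}\},\qquad\{D\delta,D\eta\}=\{F_{\nu-1-i},F_{\nu-2-i}\},\qquad i=0,\dots,\nu-3. \tag{9}$$

Within each pair the ratio is at most 2, so $1=q\eta+r\delta\le8\min\{q,r\}\min\{\delta,\eta\}$. The expected number of wedge cuts is therefore at least $(\nu-2)/4$.

## 5 Lower bound on the loss

A weak coefficient in one cut could be compensated by other cuts. We now show that this can fail already for the row

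$$x=\phi+\rho s_1-\rho z+s_2-s_3,\qquad x\in\mathbb Z,\quad s_1,z\in\mathbb Z_+,\quad s_2,s_3\ge0, \tag{10}$$

where $\rho$ has denominator $D\ge2$ and $\phi\in\frac1D\mathbb Z\setminus\mathbb Z$.

Consider minimizing a nonnegative linear objective in $(s,z)$. The linear relaxation has value $0$. Let $Z_{OPT}$ be the integer optimum. Let $Z_W$ be the bound given by all trivially lifted nontrivial facets, for every choice of the distinguished column. Thus the generator of [9] closes at most a fraction $Z_W/Z_{OPT}$ of the gap. For (10), all of these facets are wedge cuts.

Let $\Gamma$ be the largest value of $\max\{q/r,r/q\}$ over the frames of $\rho$. By Lemma 8, it is the same for $-\rho$.

**Proposition 10** *Every wedge cut satisfies $\alpha_1+\bar\pi(-\rho)\ge1/(2\Gamma+1)$. If $\kappa\ge2$, then*

$$\gamma^*:=\min\{\pi_0(-\rho),\pi_1(-\rho)\}=\frac{1-h(\delta-\sigma)}{\kappa}\in\Big(0,\frac1\kappa\Big].$$

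*Proof* We may assume that the cut is in normal form. Represent $-\rho$ by $(-1,0)$. By (5), $u$ and $v$ have the same sign. For $\gamma=\bar\pi(-\rho)$, Lemma 6(i), (3) and (4) give

$$\alpha_1+\bar\pi(-\rho)=Au+Bv\ge\min\{A,B\}\ge\frac{\min\{q,r\}}{2q+r}\ge\frac1{2\Gamma+1}.$$

If $\kappa\ge2$, then $(-1,0)\in\mathcal G$, and $\gamma^*$ is the value at which $\max\{u,v\}=1/\kappa$. By (C3), the smaller coordinate of $(p,1)-\kappa(-1,0,\gamma^*)=(0,\delta-\sigma,1-\kappa\gamma^*)$ is zero. By (C1), $1-\kappa\gamma^*=h(\delta-\sigma)$. Finally, $0\le h(\delta-\sigma)<\max\{A,B\}\le1$. □

For a wedge cut with $\kappa\ge2$, we call $\alpha^Ts+\gamma^*z$ its *test objective*. This objective is positive and has $Z_{OPT}=1$. The one cut lifted by $\pi_0$ or $\pi_1$ closes the whole gap. On the other hand, by Proposition 10, every point of the linear relaxation with $s_1,z\ge2\Gamma+1$ satisfies all the trivially lifted cuts of both columns. Since $\alpha_1\le1/\kappa$ by (4),

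$$Z_W\le\frac{4\Gamma+2}{\kappa}. \tag{11}$$

**Theorem 11** *Consider the row (10).*

(i) *Every nonnegative objective has $Z_W\ge Z_{OPT}/D$.*

(ii) *Let $D=F_\nu$ with $\nu\ge5$, let $\rho=F_{\nu-1}/D$, and let $\phi=\kappa\rho$ for an integer $2\le\kappa\le F_{\nu-2}$. Some test objective has $Z_W\le10/\kappa$. For $\kappa=F_{\nu-2}$, this is at most $30/D$.*

(iii) *If $D\ge4\kappa^4$ in (ii), then the trivially lifted cuts and all rank-one split cuts together give a bound of at most $8/\kappa$ for that objective.*

(iv) *Let $D$ be prime. For all but a fraction $O(1/\log D)$ of the pairs $\phi,\rho\in\{\frac1D,\dots,\frac{D-1}D\}$, some test objective has $Z_W=O(\log^6D/D)$.*

*Proof* (i) With the MIR cut alone, the optimum is attained at a point with one nonzero non-basic variable. If that variable is $s_2$ or $s_3$, the point is feasible for (10). If it is $s_1$ or $z$, its value is at least 1, because its MIR coefficient is at most 1. Some value in $\{1,\dots,D-1\}$ for the same variable gives a feasible point.

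(ii) By (9), $\Gamma=2$, and the last frame has $\min\{q,r\}=F_{\nu-2}\ge D/3$. Apply Proposition 4(i) to this frame, with the given $\kappa$ and $\beta=0$. We obtain a wedge cut for $\phi\equiv-(D-\kappa)\rho\equiv\kappa\rho$. Now use (11).

(iii) This cut has $\delta=\sigma=1/D$, so

$$\alpha_1=\frac1{D-\kappa},\qquad\alpha_2+\alpha_3=\frac{D^2}{D-\kappa},\qquad\gamma^*=\frac1\kappa.$$

Let $y^*$ be the point with $s_1=D/\kappa$, $s_2=s_3=1/(\kappa D)$ and $z=5$. Its objective value is $\frac{2D}{\kappa(D-\kappa)}+\frac5\kappa\le\frac8\kappa$. It satisfies the trivially lifted cuts, since $s_1,z\ge5$.

Suppose that $y^*$ violates a cut from the split $m_0<m_1x+m_2s_1+m_3z<m_0+1$, where all $m_i\in\mathbb Z$. Written in the non-basic variables as a $\ge$ inequality, the cut has nonnegative coefficients, because each of these variables can be increased by $D$ in (10). So the cut is also violated by the origin, and by the three points that keep only one of the entries $s_1,s_2,s_3$ of $y^*$. All four points must lie in the split. With $\xi=m_1\rho+m_2$, this means that

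$$\xi\kappa,\qquad\xi\kappa+\xi D/\kappa,\qquad\xi\kappa\pm m_1/(\kappa D)$$

lie strictly between the same two consecutive integers. The first two numbers give $0<|\xi|<\kappa/D$, so $m_1\ne0$. The last two have the same sign, so $|m_1|<\kappa^2D|\xi|$. Hence

$$|m_1\xi|<\kappa^4/D\le1/4.$$

By Cassini's identity, $\rho^2+\rho-1=\pm D^{-2}$. Therefore

$$m_2^2-m_1m_2-m_1^2=\xi^2-(2\rho+1)m_1\xi\pm m_1^2/D^2.$$

The left-hand side is a nonzero integer. Since $|m_1|\ge1$ and $|\xi|\ge1/D$, the right-hand side has absolute value at most $3|m_1\xi|+2|m_1\xi|^2<1$. This is a contradiction.

(iv) Let $D$ be large, let $T=\ln^2D$, and write $\|\cdot\|$ for the distance to $\mathbb Z$. In every frame, $r\|r\rho\|\le r\eta\le r/q$, and likewise $q\|q\rho\|\le q/r$. So $\Gamma>T$ implies $\|k\rho\|<1/(kT)$ for some $1\le k<D$. As $D$ is prime, at most $2D/(kT)$ values of $\rho$ satisfy this for a given $k$. Summing over $k$, only $O(D/\log D)$ values of $\rho$ have $\Gamma>T$.

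Fix $\rho$ with $\Gamma\le T$. Each step of Lemma 8 multiplies $q+r$ by at least $1+1/(T+1)$, so there are $O(\log^3D)$ frames. Write $\phi\equiv-k\rho$ with $1\le k<D$. The value of $q+r$ in one frame equals $\max\{q,r\}$ in the next, so some frame has $\max\{q,r\}\le k<q+r$. Proposition 4(i) with $\beta=0$ gives a wedge cut with $\kappa=q+r-k$. Each frame accounts for at most $D/\ln^4D$ values of $k$ with $\kappa\le D/\ln^4D$, so there are $O(D/\log D)$ such values in total. For all other values, (11) gives the claim. □

With columns of different denominators, the loss can be total.

**Example 12** Consider the row

$$x=\tfrac{12}{13}+\tfrac2{13}s_1+s_2-s_3+\tfrac12z_1+\tfrac13z_2.$$

The frame $(7,6,\frac1{13},\frac1{13})$ with $\kappa=6$ and $\beta=0$ gives the trivially lifted cut

$$\tfrac17s_1+13s_2+\tfrac{78}7s_3+\tfrac{13}{14}z_1+\tfrac{13}{21}z_2\ge1.$$

The last two columns are loose, with representatives $(-3,-\frac1{26})$ and $(-4,-\frac2{39})$. By (7), $\pi_0$ gives both of them coefficient zero. The result is the MIR cut of six times the row, and it closes the whole gap for the objective $\alpha^Ts$. None of the three integer columns generates both $\frac12$ and $\frac13$ modulo 1. So, by (2), each of the finitely many trivially lifted cuts has a positive coefficient on $z_1$ or $z_2$. Taking $s=0$ and $z_1,z_2$ large shows that $Z_W=0$.

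## 6 Limits of further improvement

No lifting function dominates $\pi_\lambda$, but a lifting tailored to the given columns may still be better on them. In this section, we show that the difference can be arbitrarily large, and that detecting it is hard. We do so by placing a knapsack equation in the loose intervals.

Given integers $\kappa\ge2$ and $L\ge1$, let

$$r=\kappa+2,\quad q=Lr+1,\quad\delta=\frac1{q(\kappa+1)+r},\quad\eta=(\kappa+1)\delta,\quad\rho=\delta+L\eta.$$

Then $r\rho+\eta=q\eta+r\delta=1$ and $q\rho-\delta=L$, so $(q,r,\delta,\eta)$ is a frame of $\rho$. Take $\beta=0$, so that $\sigma=\eta$ and $p=(-\kappa,-\kappa\delta)$. Proposition 4(i) gives a wedge cut for $\phi=\kappa(\rho+\delta)$, with $\alpha_1=1/(q+2)$ and $B=(\kappa+2)\alpha_1$.

**Proposition 13** *For this wedge cut, let $j_1,\dots,j_n\in\{1,\dots,\kappa-1\}$ and $\mu_i=-j_i(\rho+\delta)$.*

(i) *If $z\in\mathbb Z^n_+$ satisfies $j^Tz=\kappa$, then every valid lifting has $\gamma^Tz\ge1$.*

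(ii) *If there is no such $z$, then $\gamma_i=\alpha_1j_i/(\kappa+1)<1/q$ is a valid lifting.*

*Proof* (i) The point with this $z$, $x=0$ and $s=0$ lies in $P(\mu)$.

(ii) The column $\mu_i$ is represented by $(-j_i,-j_i\delta)$. By (5), its coordinates for $\gamma_i$ are $u_i=0$ and $v_i=j_i/(\kappa+1)$. If (1) were violated, Lemma 3 would give integers $M,N\ge0$ with

$$\kappa+Nq+M(\kappa+2)\le j^Tz\le(\kappa+1)(M+1)-1=\kappa+M(\kappa+1).$$

This forces $M=N=0$ and $j^Tz=\kappa$, a contradiction. □

**Theorem 14** *Fix $0<\varepsilon<1$.*

(i) *There are a wedge cut and two columns such that each column, lifted alone, admits a coefficient below $\varepsilon$, while every lifting function is at least $1/2$ on one of them.*

(ii) *Given rational $\phi,\rho,\mu$ and a wedge cut, of total encoding length $S$, it is NP-hard to approximate the minimum of $\sum_i\gamma_i$ over valid liftings within a factor $2^{S^{1-\varepsilon}}$.*

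*Proof* (i) Take $\kappa=5$, $j_1=2$, $j_2=3$ and $L\ge1/\varepsilon$. Neither 2 nor 3 divides 5, so Proposition 13(ii) applies to each column alone. Proposition 13(i) gives $\pi(\mu_1)+\pi(\mu_2)\ge1$ for every lifting function $\pi$.

(ii) Given positive integers $j_1,\dots,j_n<\kappa$, it is NP-complete to decide whether $j^Tz=\kappa$ has a solution in $\mathbb Z^n_+$ [12]. Apply the construction above to such an instance. Valid liftings are nonnegative, since $z_i$ can be increased by any multiple of the denominator of $\mu_i$. A solution has all entries at most $\kappa$, so if one exists, the minimum is at least $1/\kappa$. Otherwise, the minimum is less than $n/q<n/(L\kappa)$. Hence an approximation within a factor $L/n$ decides the instance.

Let the instance have length $S_0$. Choose an integer $d$ with $(d+1)(1-\varepsilon)<d$, and let $L=2^{S_0^d}$. The construction takes polynomial time, and $S=O(S_0^{d+1})$. Thus $2^{S^{1-\varepsilon}}<L/n$ for all large $S_0$. □

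## 7 Conclusion

The integer $\kappa$ governs the lifting of a wedge cut. The trivial coefficients are best possible outside $\kappa-1$ explicit intervals, and each coefficient inside them can be lowered. On average over the right-hand side, fewer than one wedge cut other than the MIR cut has no such interval. For rows with two opposite columns, the resulting loss in the bound has order $D$ in the worst case. Formula (7) makes every wedge cut minimal at constant cost per column, once its normal form is known, while coming close to the best lifting for a given row is NP-hard.

These results concern the corner relaxation, and the objectives of Sect. 5 are chosen to expose the loss. We have not run computational experiments. Whether replacing $\bar\pi$ by $\pi_0$ and $\pi_1$ improves the gaps closed in the benchmark study of [9] remains to be tested.

## References

1. Balas, E.: Intersection cuts—a new type of cutting planes for integer programming. Oper. Res. **19**, 19–39 (1971)
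2. Basu, A., Bonami, P., Cornuéjols, G., Margot, F.: On the relative strength of split, triangle and quadrilateral cuts. Math. Program. **126**, 281–314 (2011)
3. Basu, A., Campêlo, M., Conforti, M., Cornuéjols, G., Zambelli, G.: Unique lifting of integer variables in minimal inequalities. Math. Program. **141**, 561–576 (2013)
4. Basu, A., Dey, S.S., Paat, J.: Non-unique lifting of integer variables in minimal inequalities. arXiv:1605.06686
5. Basu, A., Molinaro, M.: Characterization of the split closure via geometric lifting. arXiv:1701.06679
6. Basu, A., Sankaranarayanan, S.: Can cut generating functions be good and efficient? arXiv:1803.00667
7. Conforti, M., Cornuéjols, G., Zambelli, G.: A geometric perspective on lifting. Oper. Res. **59**, 569–577 (2011)
8. Dey, S.S., Wolsey, L.A.: Two row mixed-integer cuts via lifting. Math. Program. **124**, 143–174 (2010)
9. Fukasawa, R., Poirrier, L., Xavier, Á.S.: Intersection cuts for single row corner relaxations. Math. Program. Comput. **10**, 423–455 (2018)
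10. Fukasawa, R., Poirrier, L., Xavier, Á.S.: The (not so) trivial lifting in two dimensions. Math. Program. Comput. **11**, 211–235 (2019)
11. Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Math. Program. **3**, 23–85 and 359–389 (1972)
12. Lueker, G.S.: Two NP-complete problems in nonnegative integer programming. Technical Report 178, Computer Science Laboratory, Princeton University (1975)
13. Sós, V.T.: On the distribution mod 1 of the sequence $n\alpha$. Ann. Univ. Sci. Budapest. Eötvös Sect. Math. **1**, 127–134 (1958)
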